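# Responsibility Gap in Continuous Power Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism is gap-free if, for every outcome reached, some individual agent had a strategy to prevent it. Naumov and Tao proved that, with two outcomes and perfect information, the gap-free mechanisms are exactly the elected dictatorships. This paper studies decisions in $\mathbb R^d$ made by $n\ge 2$ agents who hold shares of power. The action sets are compact and path-connected, the outcome is continuous in the shares and the actions, and an agent without a share has no influence.

The paper shows that no such scheme is an elected dictatorship. Electing an agent who can merely prevent any given outcome, for all distributions of shares, takes about $\sqrt{2n/d}$ rounds. Closing the responsibility gap takes only about $\log_2(n/d+1)$ rounds. Both numbers are determined to within one round.

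## 1 Introduction

Many collective decisions are numbers rather than verdicts. A council sets a tax rate, shareholders divide a budget, and an ensemble of AI agents chooses a steering angle. The participants often hold unequal shares of power. One would like somebody to be responsible for whatever is decided. One would also like a small change in the shares to have only a small effect.

Naumov and Tao [2025a] proved that a perfect information mechanism with two outcomes is gap-free if and only if it is an *elected dictatorship*: on every decision path, some agent becomes able to guarantee either outcome. They also gave a gap-free mechanism with three outcomes and no dictator. In that mechanism, one agent can prevent any given outcome. We call such an agent a *vetoer*, and we call a mechanism with a vetoer on every path an *elected vetocracy*. With two outcomes, a vetoer is a dictator, so elected dictatorships, elected vetocracies, and gap-free mechanisms all coincide.

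In this paper, we measure how far apart the three classes are when power is shared continuously. The table gives our results for $n\ge2$ agents, $r$ rounds, and outcomes in $\mathbb R^d$. It concerns schemes with compact path-connected action sets, in which the outcome is continuous and ignores agents whose share is zero. Each requirement must hold for all distributions of shares.

| Requirement | Impossible if | Possible if |
|---|---|---|
| elected dictatorship | always | never |
| elected vetocracy | $n>d\,r(r+1)/2$ | $n\le d\,r(r+1)/2-r+1$ |
| gap-free | $n>(2^r-1)d$ | $n\le(2^r-1)d-2^{r-1}+1$ |

Thus, the characterisation of Naumov and Tao does not extend to this setting, even on the real line and with vetoers in place of dictators. Electing a vetoer takes exponentially more rounds than closing the gap. Part of their impossibility does survive: for any fixed numbers of rounds and dimensions, only boundedly many agents can share power without a gap. We discuss related work after the statement of Theorem 2.

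## 2 Power-sharing Schemes

Suppose that an election gives two parties shares $w_1$ and $w_2$ of the seats in a council. The parties simultaneously propose tax rates $x_1,x_2\in[0,1]$, and the council adopts the rate $w_1x_1+w_2x_2$. This is a family of mechanisms, one for each election result. The next definition generalises it.

Throughout the paper, $n\ge 2$ and $d,r\ge1$. The agents are $1,\dots,n$, and $W=\{w\in[0,1]^n\mid\sum_a w_a=1\}$ is the set of share vectors.

**Definition 1.** An $r$-round *scheme* is a pair $(\Delta,\ell)$, where

1. $\Delta^a_t$ is a nonempty compact path-connected metric space of "actions" of agent $a$ in round $t\le r$; by $P_t$ we denote the set $\prod_a\Delta^a_t$ of action profiles,
2. $\ell:W\times P_1\times\dots\times P_r\to\mathbb R^d$ is a continuous function,
3. if $w_a=0$, then $\ell(w,\delta^1,\dots,\delta^r)$ does not depend on the actions of agent $a$.

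The *nodes* of depth $t$ are the elements of $V_t=W\times P_1\times\dots\times P_t$. Nodes of depth $r$ are *leaves*, and all others are *decision nodes*. The children of a node $v\in V_{t-1}$ are the nodes $(v,\delta)$ with $\delta\in P_t$.

Each $w\in W$ is therefore the root of a tree. This tree is a perfect information mechanism in the sense of Naumov and Tao [2025a], except that its leaves are labelled with points of $\mathbb R^d$. Agents act simultaneously within a round and see everything done in earlier rounds. Their strategies need not be continuous.

## 3 Counterfactual Responsibility

Let the council be evenly split, and suppose that it adopts the rate $1/2$. Neither party could have prevented this, because any proposal $x$ might have been met by the proposal $1-x$. Under the principle of alternative possibilities discussed by Frankfurt [1969], nobody is responsible. We formalise this as Naumov and Tao [2025a; 2025b] do.

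**Definition 2.** For $X\subseteq\mathbb R^d$, let $win_a(X)$ be the smallest set of nodes such that

1. $\ell^{-1}(X)\subseteq win_a(X)$,
2. a decision node $v$ belongs to $win_a(X)$ if agent $a$ has an action $x$ such that all children $(v,\delta)$ with $\delta_a=x$ belong to $win_a(X)$.

Agent $a$ *can guarantee* $y$ at $v$ if $v\in win_a(\{y\})$. She *can prevent* $y$ at $v$ if $v\in win_a(\mathbb R^d\setminus\{y\})$.

**Definition 3.** An agent is *responsible* at a leaf $v$ if she can prevent $\ell(v)$ at some decision node on the path to $v$. A mechanism or a scheme is *gap-free* if some agent is responsible at each of its leaves.

The council's scheme is not gap-free. It becomes gap-free if the parties speak one after the other, because the last party with a positive share can then prevent any given rate. For $n$ parties, this remedy takes $n$ rounds. We will see that far fewer suffice.

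It is convenient to measure how far an agent can keep the outcome from a given point.

**Definition 4.** The *margin* $m_a(v,y)$ is $\|\ell(v)-y\|$ if $v$ is a leaf. At a decision node,
$$m_a(v,y)=\max_{x}\ \min_{\delta:\,\delta_a=x}m_a((v,\delta),y).$$

**Lemma 1.** *The function $m_a$ is well defined and continuous on each set $V_t\times\mathbb R^d$. Moreover,*

1. *agent $a$ can prevent $y$ at $v$ iff $m_a(v,y)>0$,*
2. *if agent $a$ has share zero at $v$, then $m_a(v,y)\le m_b(v,y)$ for each agent $b$, and $a$ cannot prevent at $v$ the label of any leaf below $v$.* [proof in Appx. A]

From now on, for a given scheme, $B$ denotes a cube $[-R,R]^d$ whose interior contains the compact range of $\ell$.

## 4 Elected Dictatorship

The council could also close its gap by letting the largest party choose the rate alone. The outcome would then jump when the lead changes hands. In this section, we show that no way of electing a dictator avoids such a jump.

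**Definition 5.** Let $v$ be a decision node in the tree with root $w$. An agent is

1. a *dictator* at $v$ if this tree has at least two different outcomes and she can guarantee each of them at $v$,
2. a *vetoer* at $v$ if she can prevent each $y\in\mathbb R^d$ at $v$.

**Definition 6.** A scheme is an *elected dictatorship* (respectively, an *elected vetocracy*) if every root-to-leaf path contains a decision node at which there is a dictator (respectively, a vetoer).

Every dictator is a vetoer, and every elected vetocracy is gap-free. By Lemma 1, a vetoer has a positive share.

**Theorem 1.** *No scheme is an elected dictatorship.*

*Proof.* Suppose the opposite. Then the tree of each root has at least two outcomes. Exchange $\max$ and $\min$ in Definition 4 and call the resulting function $c_a$. As in Lemma 1, it is continuous, and $a$ can guarantee $y$ at $v$ iff $c_a(v,y)=0$.

Thus, $a$ is a dictator at a decision node $v$ with root $w$ iff $c_a(v,\ell(w,\pi))=0$ for all $\pi\in P_1\times\dots\times P_r$. Hence, the nodes of a given depth at which $a$ is a dictator form a closed set. These sets are disjoint for different agents, because two agents cannot simultaneously guarantee different outcomes. So, if there is a dictator at every node of a connected set, then it is the same agent throughout.

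The children of a node form a connected set. If all of them have a dictator, then this single agent is a dictator at the parent as well. Therefore, from a root without a dictator, one could descend along a whole path without meeting one. It follows that every root has a dictator. The set $W$ is connected, so one agent $a$ is a dictator at all roots. This includes a root with $w_a=0$, which contradicts Lemma 1. $\square$

## 5 Gap-free Schemes

We now state our main lower bound.

**Theorem 2.** *If an $r$-round scheme is gap-free, then $n\le(2^r-1)d$.*

Theorem 2 does not follow from the absence of dictators or vetoers, because a gap-free scheme need not be an elected vetocracy. Earlier impossibility results on gaps concern binary mechanisms [Naumov and Tao, 2025a] or discursive dilemmas with other notions of responsibility [Braham and van Hees, 2018; Duijf and Van De Putte, 2022]. Mohsen and Naumov [2026] redistribute control over a finite mechanism so that several agents are responsible for each harmful outcome. We know of no earlier bound for mechanisms that vary continuously with the shares.

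Continuity as a requirement on collective decisions goes back to Chichilnisky [1980]. Her impossibility arises from a non-contractible space of preferences, whereas ours holds even if all action sets are intervals. Two devices in our proof are borrowed. Lifting a simplex to a sphere in order to use odd functions appears in Karasev [2013]. The shifted grids behind Lemma 2 are a special case of the coverings of Ostrand [1965].

The idea is to treat the shares $w$ and the eventual outcome $y$ as unknowns, and to let the agents try to prevent $y$. A fixed point will make $y$ the actual outcome. The difficulty is that an agent's best action need not depend continuously on the unknowns. The next lemma bounds the number of agents who suffer from being made to act continuously.

**Lemma 2.** *Let $X$ be a compact polyhedron of dimension at most $k$, let $1\le t\le r$, and let $\eta>0$. For any continuous $v:X\to V_{t-1}$ and $y:X\to\mathbb R^d$, there is a continuous $v':X\to V_t$ such that, for each $p\in X$, node $v'(p)$ is a child of $v(p)$ and all but at most $k$ agents $a$ satisfy*
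$$m_a(v'(p),y(p))\ge m_a(v(p),y(p))-\eta.$$
[proof in Appx. A]

To preserve the largest margin, we therefore need $k+1$ agents whose margins are nearly the largest. Arranging this takes $k$ equations. As a result, each round uses up half of the remaining dimensions.

Let $S=\{z\in\mathbb R^{k+1}\mid\sum_a|z_a|=1\}$. The terms *symmetric*, *odd*, and *even* refer to the map $(z,y)\mapsto(-z,y)$ of $S\times B$.

**Lemma 3.** *Let $Z\subseteq S\times B$ be a symmetric compact polyhedron of dimension at most $2j$. Any odd continuous $H:Z\to\mathbb R^j$ can be uniformly approximated by odd continuous functions whose zero sets are symmetric compact polyhedra of dimension at most $j$.* [proof in Appx. A]

**Lemma 4.** *Let $h:S\times B\to\mathbb R^k$ be odd and continuous. Let $g$ be an even continuous map from $S\times B$ to the interior of $B$. Then $h(z,y)=0$ and $g(z,y)=y$ for some point $(z,y)$.* [proof in Appx. A]

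*Proof of Theorem 2.* Let $k=(2^r-1)d$, and suppose that a scheme with $n\ge k+1$ agents is gap-free.

For each leaf $v$, consider the largest margin against $\ell(v)$ that any agent has at a decision node on the path to $v$. By Lemma 1, this is a positive continuous function on the compact set $V_r$. So it is bounded below by some $\varepsilon>0$. Fix $0<\eta<\varepsilon/(2r)$.

Let $k_t=2^{r-t}d$. Note that $k_0=k+d$ is the dimension of $S\times B$, and that $k_1+\dots+k_r=k$. Define
$$w(z)=(|z_1|,\dots,|z_{k+1}|,0,\dots,0)\in W,\qquad \varphi(z,y)=(w(z),y).$$

We construct symmetric compact polyhedra $Z_0\supseteq\dots\supseteq Z_r$ with $\dim Z_t\le k_t$, and continuous maps $v_t:\varphi(Z_t)\to V_t$. For $p=(z,y)\in Z_t$, we write $v_t(p)$ for $v_t(\varphi(p))$, and we let
$$M_t(p)=\max_a m_a(v_t(p),y).$$
Start with $Z_0=S\times B$ and $v_0(z,y)=w(z)$.

**Claim 1.** *Given $Z_{t-1}$ and $v_{t-1}$, one can choose $Z_t$ and $v_t$ so that $Z_t$ is the zero set of an odd continuous function $h_t:Z_{t-1}\to\mathbb R^{k_t}$ and, for each $p\in Z_t$, node $v_t(p)$ is a child of $v_{t-1}(p)$ and*
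$$M_t(p)\ge M_{t-1}(p)-2\eta.\tag{1}$$

*Proof of Claim.* For $p=(z,y)\in Z_{t-1}$, let
$$\mu_a(p)=\max\{0,\ m_a(v_{t-1}(p),y)-M_{t-1}(p)+\eta\}.$$
Say that agent $a$ *leads* at $p$ if $\mu_a(p)>0$. The functions $\mu_a$ are even and continuous. Hence,
$$H(p)=\sum_{a=1}^{k+1}z_a\,\mu_a(p)\,(1,a,a^2,\dots,a^{k_t-1})$$
is an odd continuous function with values in $\mathbb R^{k_t}$.

Let $C$ be the compact set of points at which at most $k_t$ agents lead. By item 2 of Lemma 1, the largest margin is attained by an agent with a positive share. Thus, at each point of $C$, the number of nonzero coefficients $z_a\mu_a(p)$ is between $1$ and $k_t$. Any $k_t$ of the Vandermonde vectors in the sum are linearly independent. So $H$ has no zeros in $C$.

Since $\dim Z_{t-1}\le 2k_t$, Lemma 3 gives an odd approximation $h_t$ of $H$ that also has no zeros in $C$, and whose zero set $Z_t$ has dimension at most $k_t$. At each point of $Z_t$, at least $k_t+1$ agents lead.

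The map $\varphi$ is piecewise linear, so $\varphi(Z_t)$ is a compact polyhedron of dimension at most $k_t$. Apply Lemma 2 to this polyhedron, the map $v_{t-1}$, and the projection to $B$, and call the resulting map $v_t$. At each $p\in Z_t$, at least one leading agent loses at most $\eta$ of her margin. This gives (1). $\boxtimes$

Extend each $h_t$ to an odd continuous function on $S\times B$, by applying the Tietze theorem and taking the odd part. Similarly, extend the even function $p\mapsto\ell(v_r(p))$ from $Z_r$ to an even continuous function $g$ on $S\times B$. Its values can be kept in a smaller cube that contains the range of $\ell$.

By Lemma 4, there is a point $p=(z,y)$ at which $h_1,\dots,h_r$ all vanish and $g(p)=y$. By induction on $t$, this point belongs to every $Z_t$. Thus, $v_0(p),\dots,v_r(p)$ is a root-to-leaf path with outcome $y$. Hence, $M_r(p)=0$. Then, by (1), we have $M_t(p)\le 2r\eta<\varepsilon$ for each $t$. This contradicts the choice of $\varepsilon$. $\square$

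## 6 Knock-out Schemes

To approach the bound of Theorem 2, we let the parties compete in pairs for the right to act in later rounds. Continuity makes draws unavoidable, and a round in which every match is drawn leaves nobody in charge. However, one of the players could have avoided a draw. By recording in the outcome that all matches were drawn, the scheme makes this player responsible.

By a *weighted rule* we mean an object as in Definition 1, with weight vectors $u\in[0,1]^n$ in place of share vectors. Here we allow $n=1$. Setting $u=w/\max_a w_a$ turns a weighted rule into a scheme in which some weight always equals $1$. Agents can be removed by fixing their weights at zero. So it suffices to carry out each construction for the largest allowed $n$. We write $\langle x\rangle=\min\{1,\max\{0,x\}\}$.

**Theorem 3.** *If $n\le(2^r-1)d-2^{r-1}+1$, then there is a gap-free $r$-round scheme.*

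*Proof.* Denote the bound by $s_r$. Then $s_1=d$ and $s_{r+1}=2s_r+d-1$. By induction, we construct an $r$-round weighted rule $F_r$ for $s_r$ agents, with actions in $[0,1]$ and outcomes in $[0,1]^d$. Its mechanism will be gap-free whenever some weight equals $1$.

Let $F_1=(u_1x_1,\dots,u_dx_d)$, where $x$ is the action profile. Any agent of weight $1$ is a vetoer.

For the induction step, name the agents $a_1,b_1,\dots,a_{s_r},b_{s_r},c_2,\dots,c_d$. Given the first-round profile $x$, let
$$g_i=u_{a_i}x_{a_i}-u_{b_i},\qquad u'_i=\langle4|g_i|\rangle,\qquad f=\big\langle 2\max_i|g_i|\big\rangle.$$
In the remaining $r$ rounds, the agents play $F_r$ with weights $u'$. Role $i$ is played by $a_i$ if $g_i>0$ and by $b_i$ otherwise. The outcome is
$$F_{r+1}=\tfrac34\,(f,\ u_{c_2}x_{c_2},\dots,u_{c_d}x_{c_d})+\tfrac14F_r.\tag{2}$$

Role $i$ changes hands only where $g_i=0$. There $u'_i=0$, so $F_r$ ignores this role. Hence, $F_{r+1}$ is continuous. An agent of weight zero has no effect on the first round and never plays a role of positive weight. Thus, $F_{r+1}$ is a weighted rule.

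Suppose that $u_{c_j}=1$ for some $j$. By (2), action $0$ of agent $c_j$ makes the $j$-th coordinate at most $1/4$, and action $1$ makes it at least $3/4$. So $c_j$ is a vetoer at the root.

Suppose instead that $\max\{u_{a_i},u_{b_i}\}=1$ for some $i$. Agent $a_i$ can ensure that $|g_i|\ge1/2$, by playing $0$ if $u_{b_i}\ge1/2$ and playing $1$ otherwise. Then $f=1$, and the first coordinate of the outcome is at least $3/4$. Now consider any leaf.

*Case 1:* $f<1/2$ on the path to this leaf. By (2), the first coordinate of the outcome is less than $5/8$. Therefore, agent $a_i$ could have prevented the outcome at the root.

*Case 2:* $f\ge1/2$. Then $|g_j|\ge1/4$, and so $u'_j=1$, for some $j$. By the induction hypothesis, some role is responsible for the value of $F_r$. Once the first round is over, $F_{r+1}$ is an injective function of this value. Therefore, the agent who plays that role is responsible. $\square$

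**Corollary 1.** *Let $\rho=\lceil\log_2(n/d+1)\rceil$. The least number of rounds in a gap-free scheme is $\rho$ or $\rho+1$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, $s_{\rho+1}=(2^\rho-1)d+2^\rho(d-1)+1\ge n$. $\square$

## 7 Elected Vetocracy

In Case 1 above, the responsible agent only needs to be able to prevent the outcome that actually occurred. We now show that insisting on a vetoer is much more costly. The reason is that few vetoers can exist at the same time.

**Lemma 5.** *There are at most $(r-t)d$ vetoers at a decision node of depth $t$.*

*Proof.* Let $v$ be such a node. By Lemma 1 and compactness, there is $\varepsilon>0$ such that $m_a(v,y)\ge\varepsilon$ for each vetoer $a$ at $v$ and each $y\in B$.

Fix $0<\eta<\varepsilon/r$. Apply Lemma 2 successively $r-t$ times on the $d$-dimensional polyhedron $B$, starting with the constant map $y\mapsto v$. This gives a path from $v$ to a leaf $v'(y)$ that depends continuously on $y\in B$. By Brouwer's theorem, $\ell(v'(y))=y$ for some $y$. All margins against this $y$ are zero at $v'(y)$. So each vetoer at $v$ loses more than $\eta$ in some round of this path. By Lemma 2, at most $d$ agents do so in each round. $\square$

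**Theorem 4.** *If an $r$-round scheme is an elected vetocracy, then $n\le d\,r(r+1)/2$.*

*Proof.* Fix one action profile for each round. This determines a path from each root $w$. Let $U_a$ be the set of roots for which agent $a$ is a vetoer at some decision node of this path.

Points outside $B$ can always be prevented. Thus, $a$ is a vetoer at $v$ iff $\min_{y\in B}m_a(v,y)>0$. Hence, the sets $U_a$ are open. They cover $W$ by assumption, and $w_a>0$ on $U_a$ by Lemma 1. Shrink them to closed sets $K_a\subseteq U_a$ that still cover $W$.

For each set $T$ of agents, the face of $W$ spanned by the vertices in $T$ is covered by the sets $K_a$ with $a\in T$. The theorem of Knaster, Kuratowski, and Mazurkiewicz [1929] states that closed sets with this property have a common point. On the path from such a point, each of the $n$ agents is a vetoer at some node. Therefore, $n\le\sum_{t=0}^{r-1}(r-t)d$ by Lemma 5. $\square$

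This bound is nearly attained. Imagine $d$ seats for each round, whose holders adjust the outcome in that round. Before a seat is used, a sequence of challengers may take it over. By continuity, a seat must be vacated on its way from one holder to the next, and a challenger might stop at exactly that moment. One spare seat is enough to protect against all such interruptions.

**Theorem 5.** *If $n\le d\,r(r+1)/2-r+1$, then there is an $r$-round elected vetocracy.*

*Proof.* We construct a weighted rule with actions in $[-1,1]$.

**Seats.** There is a seat $(t,j)$ for each $t\le r$ and $j\le d$. It is *due* in round $t$. Seat $(r,1)$ is the *spare*. Each seat has a *first holder*. Each seat $(t,j)$ other than the spare also has $t-1$ *challengers*, one for each round before $t$. All these agents are distinct, so there are $d\,r(r+1)/2-(r-1)$ of them.

The state of a seat is a vector $q=s\,e_a$, where $e_a$ is a standard basis vector of $\mathbb R^n$. We call $s\in[0,1]$ the *strength* of the seat and $a$ its holder. A seat with first holder $a$ starts in state $u_ae_a$. Each challenger $c$ has a *current weight*, initially $u_c$.

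**Outcome.** Let $q^{t,j}$ be the state of seat $(t,j)$ at the start of round $t$, and let $x^t$ be the profile of that round. The $j$-th coordinate of the outcome is
$$\sum_{t=1}^r3^{-t}\,(q^{t,j}\cdot x^t).\tag{3}$$
The terms after the $t$-th one sum to less than $3^{-t}$ in absolute value. So, if a seat has strength $1$ when it is due, then its holder can force this coordinate to be above or below the sum of the earlier terms, as she chooses. Hence, she is a vetoer.

**Challenges.** For $0\le p\le2$, let
$$T(q,c,p)=\langle1-p\rangle\,q+\langle p-1\rangle\,e_c.$$
This is again a seat state. It equals $q$ if $p=0$ and $e_c$ if $p=2$.

In round $t<r$, consider each non-spare seat that is due later. Let $c$ be its challenger for round $t$, with current weight $\lambda$ and action $x$. Let $\sigma$ be the maximum of the strength of the seat and the current weights of its later challengers. With $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, define
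$$\theta=4\lambda x_+\langle4\sigma-2\rangle,\qquad\kappa=\min\{\theta,2\},\qquad\tau=\max\{\theta-2,0\}+2\lambda x_-\langle4-4\sigma\rangle.$$
Both $\kappa$ and $\tau$ lie in $[0,2]$. Intuitively, they measure the progress of $c$ in taking the spare and her own seat, respectively. The formulas imply that
$$\text{if }0<\kappa<2,\text{ then }\sigma>1/2\text{ and }\tau=0,\tag{4}$$
$$\text{if }\kappa=0\text{ and }\sigma=1,\text{ then }\tau=0.\tag{5}$$

After these numbers are computed for all such seats, the state is updated in three steps.

1. All strengths and current weights are doubled and capped at $1$.
2. Each non-spare seat that is due later changes from $q$ to $T(q,c,\tau)$. The current weights of its later challengers are multiplied by $\langle1-\tau\rangle$.
3. For each challenger $c$ of round $t$, in a fixed order, the spare changes from $q$ to $T(q,c,\kappa)$.

All these operations are continuous. An agent with $u_a=0$ never holds a seat of positive strength, and as a challenger she has $\kappa=\tau=0$. Thus, (3) defines a weighted rule.

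**Correctness.** Call a node at the start of round $t$ *ready* if a seat due in round $t$ or later has strength $1$, or a challenger for round $t$ or later has current weight $1$. The root is ready whenever some weight equals $1$. A ready node at the start of round $r$ has a vetoer, because no challengers remain. So it suffices to show that, for $t<r$, a ready node either has a vetoer or has only ready children.

If a seat due in round $t$ has strength $1$, then its holder is a vetoer.

Suppose that a challenger $c$ for round $t$ has current weight $1$. She obtains $\tau=2$ by playing $-1$ if $\sigma\le3/4$ and playing $1$ otherwise. Her seat then has state $e_c$, and its later challengers have weight zero. The seat stays in this state until it is due, at which point $c$ is a vetoer. Hence, she is already a vetoer at the present node.

In the remaining situation, the spare has strength $1$ or some non-spare seat due later has $\sigma=1$. Consider any child.

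*Case 1:* $0<\kappa<2$ for some challenger. By (4), step 1 raises the strength of her seat, or the weight of one of its later challengers, to $1$. The other two steps leave this value unchanged.

*Case 2:* every $\kappa$ is $0$ or $2$, and at least one is $2$. Then the spare has strength $1$ after step 3.

*Case 3:* every $\kappa$ is $0$. Then step 3 changes nothing. By (5), step 2 does not affect a seat with $\sigma=1$ or its challengers.

In each case, the child is ready. $\square$

**Corollary 2.** *Let $\rho$ be the least positive integer such that $d\rho(\rho+1)/2\ge n$. The least number of rounds in an elected vetocracy is $\rho$ or $\rho+1$.*

*Proof.* Theorem 4 gives the lower bound. Theorem 5 gives the upper bound, because $d(\rho+1)(\rho+2)/2-\rho\ge d\rho(\rho+1)/2$. $\square$

For example, 16 parties can set a tax rate without a gap in five rounds, but no five-round scheme for them is an elected vetocracy. For 1000 parties, closing the gap takes 10 or 11 rounds, while electing a vetoer takes 45 or 46.

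## 8 Conclusion

Three requirements that coincide for binary decisions separate sharply under continuous power sharing. A dictator cannot be elected at all. Electing a vetoer takes $\sqrt{2n/d}+O(1)$ rounds. Closing the responsibility gap takes $\log_2(n/d+1)+O(1)$ rounds. Hiding information from the agents only reduces what they can prevent or guarantee, so the three negative results also apply under imperfect information.

The negative results rely on the action sets being connected. The positive ones rely on a weak form of responsibility, namely the ability to prevent the exact outcome, and the margins involved can be small. The proof of Theorem 3 guarantees a margin of $2\cdot4^{-r}$ for outcomes in the unit cube. Finally, our bounds on the number of agents are exact only for $r=1$. For larger $r$, they differ by $2^{r-1}-1$ for gap-free schemes and by $r-1$ for elected vetocracies. We leave the exact values open.

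# Technical Appendix

## A Auxiliary Lemmas

*Proof of Lemma 1.* Maximising or minimising a continuous function over a fixed compact factor of its domain gives a continuous function, and the extremum is attained. Thus, backward induction shows that $m_a$ is well defined and continuous. Item 1 follows by the same induction, because an attained minimum is positive iff all the values are positive.

For item 2, let $v'$ be a leaf below $v$ whose label is closest to $y$. Every margin $m_b(v,y)$ is the distance from $y$ to the label of some leaf below $v$. So $m_b(v,y)\ge\|\ell(v')-y\|$.

Now start at $v$. In each round, let agent $a$ choose an action that attains the maximum in Definition 4, and let the other agents act as they do on the path to $v'$. The margin of $a$ never decreases along the resulting path. By item 3 of Definition 1, the path ends with the label $\ell(v')$. Hence, $m_a(v,y)\le\|\ell(v')-y\|$. This gives the inequality in item 2. It also shows that $m_a(v,y)=0$ if $y$ labels a leaf below $v$. $\square$

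*Proof of Lemma 2.* For $p\in X$ and $x\in\Delta^a_t$, let
$$f_a(p,x)=\min_{\delta:\,\delta_a=x}m_a((v(p),\delta),y(p)).$$
Then $m_a(v(p),y(p))=\max_xf_a(p,x)$. The functions $f_a$ are uniformly continuous. Choose $\beta>0$ such that $|f_a(p,x)-f_a(p',x)|\le\eta/2$ for all $a$ and $x$ whenever $\|p-p'\|\le\beta$.

By a *grid* we mean a union of equally spaced axis-parallel hyperplanes that cuts the Euclidean space containing $X$ into cubes of diameter at most $\beta$. We choose grids $G_1,\dots,G_n$ one at a time. Before choosing $G_a$, triangulate each of the polyhedra $X\cap\bigcap_{b\in I}G_b$ with $I\subseteq\{1,\dots,a-1\}$. Then shift $G_a$ so that it misses all their vertices. No hyperplane of $G_a$ contains a simplex of these triangulations. So intersecting with $G_a$ lowers the dimension of each nonempty one of these polyhedra.

Consequently, no point of $X$ lies on $k+1$ of the grids. By compactness, there is $\gamma>0$ such that each point of $X$ is at distance less than $\gamma$ from at most $k$ of the grids.

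Fix an agent $a$ and an action $x_0\in\Delta^a_t$. For each open cube $Q$ of the grid $G_a$ that meets $X$, choose a point $p_Q\in Q\cap X$ and an action $x_Q$ that maximises $f_a(p_Q,\cdot)$. Choose also a path $\pi_Q:[0,1]\to\Delta^a_t$ from $x_0$ to $x_Q$. Define
$$\delta_a(p)=\begin{cases}\pi_Q\big(\min\{1,\operatorname{dist}(p,G_a)/\gamma\}\big),&\text{if }p\in Q,\\ x_0,&\text{if }p\in G_a.\end{cases}$$
This function is continuous on $X$. Let $v'(p)=(v(p),\delta(p))$.

If $p\in Q$ and $\operatorname{dist}(p,G_a)\ge\gamma$, then $\delta_a(p)=x_Q$. Hence,
$$m_a(v'(p),y(p))\ge f_a(p,x_Q)\ge\max_xf_a(p_Q,x)-\eta/2\ge\max_xf_a(p,x)-\eta.$$
By the choice of $\gamma$, at each point $p$ this applies to all but at most $k$ agents. $\square$

*Proof of Lemma 3.* The map $(z,y)\mapsto(-z,y)$ is linear and has no fixed points in $Z$. Take a triangulation of $Z$ that is invariant under it. Make it so fine that $H$ varies little on each simplex and no simplex contains two opposite vertices.

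Choose one vertex from each opposite pair. Assign to these vertices values close to those of $H$, such that any $j$ or fewer of the values are linearly independent. Give each opposite vertex the negated value, and extend affinely over the simplices. The resulting function $h$ is odd, continuous, and as close to $H$ as desired. Its zero set is a symmetric compact polyhedron.

Consider a simplex with $i+1$ vertices, where $i\le2j$. If $i+1\le j$, then $h$ has no zero on it. Otherwise, $h$ is given in barycentric coordinates by a linear map from $\mathbb R^{i+1}$ onto $\mathbb R^j$. The kernel of this map has dimension $i+1-j$. It meets the affine hyperplane where the coordinates sum to $1$ in a set of dimension at most $i-j\le j$. $\square$

*Proof of Lemma 4.* We use the parity argument familiar from the Borsuk–Ulam theorem [Matoušek, 2003]. It rests on the following standard fact about intersection numbers modulo 2 [Hirsch, 1976, Chapter 5]. Consider a vector bundle over a compact smooth manifold with boundary, whose rank equals the dimension of the manifold. Suppose that a smooth section has an odd number of zeros, all transverse and none on the boundary. Then any continuous section joined to it by a homotopy without zeros on the boundary has a zero.

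After radial homeomorphisms, we may assume that $S$ is a round sphere and that $B$ is a round ball centred at the origin. Maps $S\times B\to\mathbb R^k\times\mathbb R^d$ with an odd first component and an even second component are the sections of a vector bundle of rank $k+d$ over $\mathbb{RP}^k\times B$. For $0\le s\le1$, consider the section
$$\big(s\,h(z,y)+(1-s)(z_1,\dots,z_k),\ \ y-s\,g(z,y)\big).$$
It has no zeros on the boundary, because $s\,g(z,y)$ lies in the interior of $B$. For $s=0$, its only zero in $\mathbb{RP}^k\times B$ is the point with $z=\pm(0,\dots,0,1)$ and $y=0$, and this zero is transverse. Therefore, the section also has a zero for $s=1$. $\square$
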